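# Fault tolerant center selection in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the fault tolerant center selection problem of Bar-Ilan, Kortsarz and Peleg, one buys a cheapest set of centers to which every client has a prescribed number, at most $k$, of disjoint paths, subject to a budget on the total path length. The greedy method gives a logarithmic ratio. This paper shows that much better ratios are possible in undirected $n$-vertex networks, if the budget may be exceeded by a constant factor. For edge-disjoint paths and unweighted clients, a randomized algorithm achieves ratio
$$O(\min\{k,\ \log k+\log\log n\}).$$
The bound $O(k)$ is achieved deterministically, and the bound $O(\log k+\log\log n)$ holds for vertex-disjoint paths as well. For fixed $k$ the ratio must be $\Omega(k)$, unless P = NP. Under the (randomized) exponential time hypothesis, the displayed ratio is optimal up to a constant factor for all $k\le\sqrt n$ outside a window $k=(\log\log n)^{\Theta(1)}$. The same bounds hold for minimizing the sum of the center cost and the path length.

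*Keywords:* Approximation algorithms; Facility location; Disjoint paths; Submodular covers

## 1. Introduction

Wolsey's analysis of the greedy algorithm for submodular covers [25] was extended by Bar-Ilan, Kortsarz and Peleg [5] to covering programs with flow constraints and flow costs. One of their applications is *fault tolerant center selection*, whose version without path lengths appears in [4]. Each client needs up to $k$ disjoint paths to the chosen centers, and pays for the length of its own paths. The total payment is bounded by a budget, and the cost of the centers is to be minimized. The ratio obtained in [5] is $O(\log(kn)+\log M)$, where $M$ is the largest number in the input.

Already for $k=1$, the problem contains set cover if the graph is directed or if the budget must be met exactly. When the graph is undirected and the budget has constant slack, the case $k=1$ is metric facility location, which has constant ratio approximations [23]. It is therefore natural to ask what fault tolerance costs in undirected networks. The usual metric arguments do not answer this, because a client's paths to different centers compete for edges. We know of no earlier ratio independent of $n$, even for $k=2$.

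The current paper answers the question for edge-disjoint paths, up to constant factors and apart from a narrow range of $k$. With constant slack in the budget and unweighted clients, the ratio is
$$\min\{k,\ \log k+\log\log n\}.$$

Section 3 gives a deterministic algorithm of ratio $O(k)$ for edge-disjoint paths. It rounds a fractional solution to a single set of centers that works at all distance scales.

Section 4 gives a randomized two-phase algorithm of ratio $O(\log k+\log\log W)$, where $W$ is the total weight of the clients, for both edge-disjoint and vertex-disjoint paths. The first phase samples centers, and the second repairs the clients that remain badly served. A union bound over the clients would bring back the factor $\log n$. It is avoided by a maximum principle for the dual potentials of two minimum-cost flows, which replaces the symmetry of a metric.

Section 5 applies both algorithms to the sum objective and to individual budgets. Section 6 proves the lower bounds. They rest on a simple construction in which edge lengths and saturated paths together make an undirected network behave like a directed one. For fixed $k$ the ratio must be $\Omega(k)$ unless P = NP. The general bound assumes the exponential time hypothesis (ETH) and $k\le\sqrt n$. In particular, for $k=\lceil\log n\rceil$ the threshold is $\Theta(\log\log n)$, for either kind of disjointness.

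Two cases remain open. For $k=(\log\log n)^{\Theta(1)}$ the upper and lower bounds are only polynomially related. For vertex-disjoint paths and fixed $k$, we do not obtain a constant ratio.

## 2. Preliminaries

### 2.1. Framework

The input is an undirected multigraph $G=(V,E)$ with $n$ vertices, integer lengths $\ell_e\ge0$, and center costs $c_v\in\mathbb Z_{\ge0}\cup\{\infty\}$. Some vertices are *clients*. Client $j$ has an integer weight $w_j\ge1$ and a requirement $r_j\in\{1,\dots,k\}$. Let $W=\sum_j w_j$. We may assume $k\le|E|+1$. Throughout, $\log t$ means $\max\{1,\log_2t\}$.

For $S\subseteq V$, let $d_i(j,S)$ be the least total length of $i$ disjoint paths from $j$ to $S$. It is $0$ if $j\in S$, and $\infty$ if no such paths exist. In the *edge version* the paths are edge-disjoint. In the *vertex version* they share only $j$, and so end at distinct centers. Put
$$\operatorname{len}(S)=\sum_j w_j\,d_{r_j}(j,S).$$
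Given a budget $U$, let $\mathrm{OPT}=\min\{c(S):\operatorname{len}(S)\le U\}$, which we assume is finite. An *$(\alpha,\beta)$-approximation* returns $S$ with $c(S)\le\alpha\,\mathrm{OPT}$ and $\operatorname{len}(S)\le\beta U$. Our algorithms have $\beta<1000$, so they may replace $U=0$ by $U=1/1000$. Hence assume $U>0$.

Both versions are represented by arc-disjoint paths in a digraph $D$.

- In the edge version, replace each edge by two opposite arcs, and write $\bar v=v$.
- In the vertex version, add for each $v$ a node $\bar v$ and an arc $(\bar v,v)$ of length $0$. Replace each edge $ab$ by arcs $(a,\bar b)$ and $(b,\bar a)$ of the same length, and put $\bar{\bar v}=v$.

In either case each arc $(a,b)$ has a *mirror* arc $(\bar b,\bar a)$ of the same length.

Define the *marginal lengths* $m_i(j,S)=d_i(j,S)-d_{i-1}(j,S)$, with $m_i=\infty$ if $d_i=\infty$. By convexity of minimum-cost flow, $0\le m_1\le m_2\le\cdots$. A pair $(j,i)$ with $1\le i\le r_j$ is called a *request*. We bound the marginal length of each request separately.

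### 2.2. Potentials

Let $u$ be a real function on the nodes of $D$. For an arc $e=(a,b)$ write $\nabla_eu=u(a)-u(b)$, and call $(\nabla_eu-\ell_e)^+$ the *excess* of $e$. Let $\Phi(u)$ be the total excess. The excess along a path is at least the drop of $u$ minus the length of the path. Each excess is a convex function of a difference, so
$$\Phi(u\wedge u')+\Phi(u\vee u')\le\Phi(u)+\Phi(u'),\tag{1}$$
where $\wedge$ and $\vee$ denote pointwise minimum and maximum.

Let $A\subseteq V$, $j\in V\setminus A$ and $\theta\ge0$. Call $u$ *admissible* for $(j,A,\theta)$ if $0\le u\le\theta$, $u(j)=\theta$, and $u=0$ on $A$. Minimum-cost flow duality gives
$$\min_{u\text{ admissible}}\Phi(u)=\max_{i\ge0}\,\big(i\theta-d_i(j,A)\big)=\sum_{i\ge1}\big(\theta-m_i(j,A)\big)^+.\tag{2}$$
Suppose $u$ and $i$ are optimal in (2). By complementary slackness, a shortest system of $i$ paths uses every arc with $\nabla_eu>\ell_e$, and no arc with $\nabla_eu<\ell_e$.

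By (1) and compactness, there is a pointwise least minimizer. We call it *the potential of* $(j,A,\theta)$. It can be computed by linear programming.

**Lemma 2.1.** *Suppose $m_i(j,A)>\theta$, and let $u$ be the potential of $(j,A,\theta)$. If $u\le\gamma$ on $B\subseteq V$, where $\gamma\ge0$, then $m_i(j',B)\ge u(j')-\gamma$ for every $j'\in V$.*

**Proof.** Suppose $\tau=m_i(j',B)<u(j')-\gamma$. Then $j'\notin B$. Let $u'$ be the potential of $(j',B,\tau)$. A shortest system $P'$ of $i$ paths from $j'$ to $B$ is optimal in (2) for this triple. Let $P$ be an optimal system for $(j,A,\theta)$. It has fewer than $i$ paths.

The set $X=\{a:u(a)-u'(a)>\gamma\}$ contains $j'$ and avoids $B$. An arc leaving $X$ has $\nabla u>\nabla u'$, so if $P'$ uses it then so does $P$. An arc entering $X$ has $\nabla u<\nabla u'$, so if $P$ uses it then so does $P'$. Hence the net flow of $P$ out of $X$ is at least that of $P'$, which is $i$. This is a contradiction. □

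Taking $j'=j$, $B\subseteq A$ and $\gamma=0$ shows that $m_i(j,A)$ is nonincreasing in $A$.

**Definition 2.2.** Let $\rho>0$. The request $(j,i)$ is *$\rho$-pending for $A$* if $m_i(j,A)>18\rho$. Its *ball* is then
$$K(j,A,\rho)=\{v\in V:u(v)>17\rho\},$$
where $u$ is the potential of $(j,A,18\rho)$.

By (2), this potential satisfies
$$\Phi(u)<18k\rho.\tag{3}$$

**Lemma 2.3.** *Let $(j,i)$ be $\rho$-pending for $A$, and let $K=K(j,A,\rho)$.*

1. *Every vertex of $K$ is within distance $\rho$ of $j$ in the induced graph $G[K]$.*
2. *If $B\subseteq A$, then the request is $\rho$-pending for $B$, and $K\subseteq K(j,B,\rho)$.*

**Proof.** Let $X$ be the set of nodes with $u>17\rho$, and let $\delta(a)$ be the distance from $j$ to $a$ in $D[X]$. On $X$, replace $u$ by $\min\{u,\max\{17\rho,18\rho-\delta\}\}$. Arcs inside $X$ gain no excess, by the triangle inequality. Arcs leaving $X$ gain none, and arcs entering $X$ still have none. Since $u$ is the least minimizer, it has not changed. Thus $\delta<\rho$ on $X$, proving part 1.

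For part 2, the request is pending for $B$ by monotonicity. Let $u'$ be the potential of $(j,B,18\rho)$. The function $u\vee u'$ is admissible for $B$, so (1) gives $\Phi(u\wedge u')\le\Phi(u)$. Since $u\wedge u'$ is admissible for $A$, we get $u\le u'$. □

We also use a truncated form of the flow cost, whose supermodularity underlies [5]. Let
$$h_{j,\theta}(A)=\sum_{i\le r_j}\min\{m_i(j,A),\theta\}.$$

**Lemma 2.4.** *The function $h_{j,\theta}$ is nonincreasing and supermodular.*

**Proof.** We claim that $h_{j,\theta}(A)$ is the maximum of $r_ju(j)-\Phi(u)$ over all $0\le u\le\theta$ vanishing on $A$. This is clear if $j\in A$. Otherwise fix $u(j)=\tau$. Truncating $u$ at $\tau$ does not increase $\Phi$, so by (2) the best value is $r_j\tau-\sum_i(\tau-m_i)^+$. This is maximized at $\tau=\min\{\theta,m_{r_j}\}$, where it equals $h_{j,\theta}(A)$.

Monotonicity follows. If $u$ vanishes on $A$ and $u'$ on $B$, then $u\wedge u'$ vanishes on $A\cup B$ and $u\vee u'$ on $A\cap B$. Supermodularity now follows from (1). □

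### 2.3. The linear program

The program has a variable $x_v\in[0,1]$ for each vertex, with $x_v=0$ if $c_v=\infty$, and a variable $z_{ji}$ for each request. Write $Z_j=\sum_iz_{ji}$ and $z_j(I)=\sum_{i\in I}z_{ji}$. For a guess $C$ of OPT, the *basic constraints* are
$$c\cdot x\le C,\qquad \frac U{kW}\le z_{j1}\le\dots\le z_{jr_j},\qquad\sum_jw_jZ_j\le2U.\tag{4}$$

There are two further families. Whenever $(j,i)$ is $\rho$-pending for a set $A$, we require
$$x(K(j,A,\rho))+\frac{z_{ji}}\rho\ge1.\tag{5}$$
For a client $j$, a set $A$, a number $\theta>0$ and $I\subseteq\{1,\dots,r_j\}$, put
$$\Gamma=\tfrac12\sum_{i\in I}\min\{m_i(j,A),\theta\},\qquad\Delta_v=h_{j,\theta}(A)-h_{j,\theta}(A\cup\{v\}).$$
Whenever $\Gamma>0$, we require
$$\sum_v\min\{1,\Delta_v/\Gamma\}\,x_v+\frac{z_j(I)}\Gamma\ge1.\tag{6}$$
These are truncated inequalities in the manner of [6, 25]. The parameters $\rho$ and $\theta$ range over the powers of two of polynomial bit length, with the polynomial chosen to include all values used below.

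**Lemma 2.5.** *If $C\ge\mathrm{OPT}$, then (4)–(6) have a solution.*

**Proof.** Let $x$ be the incidence vector of an optimal set $S^*$, and let $z_{ji}=m_i(j,S^*)+U/(kW)$. Then (4) holds. If $S^*$ misses $K(j,A,\rho)$, Lemma 2.1 gives $m_i(j,S^*)\ge\rho$. This proves (5).

For (6), suppose $z_j(I)<\Gamma$. Passing from $A$ to $A\cup S^*$ increases no term of $h_{j,\theta}$, and it reduces the sum of the terms in $I$ from $2\Gamma$ to less than $\Gamma$. By Lemma 2.4, $\sum_{v\in S^*}\Delta_v\ge\Gamma$, which implies (6). □

An *$(\alpha,\gamma)$-rounding* is a procedure that receives a point satisfying (4). It returns either a violated inequality of type (5) or (6), or a set $S$ with
$$c(S)\le\alpha\,c\cdot x\quad\text{and}\quad d_{r_j}(j,S)\le\gamma Z_j\ \text{ for every client }j.$$

**Lemma 2.6.** *An $(\alpha,\gamma)$-rounding that runs in (expected) polynomial time yields an $(\alpha,2\gamma)$-approximation that runs in (expected) polynomial time.*

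**Proof.** As in [6], use the rounding as the separation oracle of the ellipsoid method [13]. All the inequalities have polynomial encoding length. After polynomially many calls, we obtain either a set $S$ or a proof that the program is infeasible. Binary search finds an integer $C$ for which a set is obtained, and such that $C=0$ or the program for $C-1$ is infeasible. By Lemma 2.5, $C\le\mathrm{OPT}$. □

## 3. One set of centers for all distance scales

This section proves the ratio $O(k)$ for the edge version.

**Definition 3.1.** Let $y\in[0,1]^V$. A set $S$ is a *$\rho$-net for $y$* if $y(K(j,A,\rho))<1/2$ for every $A\supseteq S$ and every request $(j,i)$ that is $\rho$-pending for $A$.

We need one cheap set that is a net for every $\rho$. The tool is a coloring theorem of Asinowski et al. [3], whose short proof we recall.

**Lemma 3.2** ([3]). *Suppose that tokens are inserted one at a time into a linear order. One can color some of them with $q$ colors, in polynomial time, so that at every moment any $3q-2$ consecutive inserted tokens include all the colors.*

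**Proof.** Maintain also that two tokens of the same color have at least $q-1$ tokens between them. Insert each token uncolored. If a run of $3q-2$ tokens now misses a color, consider its middle $q$ tokens. Their colors are distinct and exclude the missing color, so one of them is uncolored. Give it the missing color. Doing this for each color restores both properties. □

**Lemma 3.3.** *In the edge version, given $y$, one can compute in polynomial time a set $S$ with $c(S)\le96k\,c\cdot y$ that is a $\rho$-net for $y$ for every $\rho>0$.*

**Proof.** Place $\lfloor96kn\,y_v\rfloor$ tokens, each of cost $c_v$, on each vertex $v$. Let $\operatorname{rad}(v)$ be the least distance from $v$ within which there are at least $3n$ tokens. Construct $S$ as follows.

1. Scan the vertices with finite $\operatorname{rad}(v)$ in nondecreasing order of this value. Make $v$ a *root* if no earlier root is within distance $2\operatorname{rad}(v)$.
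2. Build a shortest-path forest from the roots. The *depth* of a vertex is its distance to the nearest root. Ignore components without a root.
3. Order the tokens tree by tree, in preorder of their vertices. Insert them by nondecreasing depth, and apply Lemma 3.2 with $n$ colors.
4. Let $S$ be the set of vertices carrying a token of the cheapest color class.

The cost bound is immediate. Every other root is more than $2\operatorname{rad}(p)$ away from a root $p$. Hence the tree of $p$ has at least $3n$ tokens of depth at most $\operatorname{rad}(p)$.

Suppose $A\supseteq S$, the request $(j,i)$ is $\rho$-pending for $A$, and its ball $K$ has $y(K)\ge1/2$. Then $K$ carries at least $48kn-n\ge24kn$ tokens. By Lemma 2.3, $\operatorname{rad}(j)\le\rho$. So $j$ has depth at most $2\rho$, and every vertex of $K$ has depth at most $3\rho$. The root $p$ of a tree meeting $K$ is within $4\rho$ of $j$, and therefore $\operatorname{rad}(p)\le5\rho$.

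In each such tree, divide the tokens of depth at most $5\rho$ into consecutive blocks of between $3n$ and $6n$ tokens. Every block has a token on $S$, and at least $4k$ blocks have a token on $K$. For each of the latter blocks, take the tree path from a token on $K$ to a token on $S$. Its length is at most $8\rho$, and the potential drops along it by more than $17\rho$. Its excess is thus more than $9\rho$.

The tokens below a tree edge form an interval of the order. At most two blocks have tokens both inside and outside that interval, so the edge lies on at most two of the paths. Hence $\Phi(u)>4k\cdot9\rho/2=18k\rho$, contradicting (3). □

**Theorem 3.4.** *The edge version has a deterministic polynomial time $(96k,144)$-approximation.*

**Proof.** Given $(x,z)$, apply Lemma 3.3 to $x$. For each request let $\rho$ be the power of two in $[2z_{ji},4z_{ji})$. If the request is $\rho$-pending for $S$, then (5) is violated with $A=S$. If no request is pending, then $m_i(j,S)\le72z_{ji}$ for all requests. This is a $(96k,72)$-rounding, and Lemma 2.6 applies. □

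**Related problems.** Metric fault tolerant facility location, in which a client needs several distinct centers but its paths may overlap, has constant ratio approximations [14]. Theorem 6.3 shows that disjointness makes a linear dependence on $k$ necessary. Our choice of roots is the usual clustering step of facility location (cf. [23]). The nets are related to the detection sets of [15, 16], which meet every large part of a network that a few edge failures can cut off. Here they must also respect costs and all distance scales.

## 4. A two-phase algorithm

The first phase samples centers according to $x$. We show that, afterwards, only a small fraction of the cost of $x$ lies in balls of pending requests. The second phase buys nets for that fraction, so it can afford a loss polynomial in $k$ and in the number of distance scales.

### 4.1. Nets for vertex-disjoint paths

**Lemma 4.1.** *In the vertex version, given $y$ and $\rho$, one can compute in polynomial time a $\rho$-net for $y$ of cost at most $768k^3\,c\cdot y$.*

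**Proof.** Place $\lfloor192k^2n\,y_v\rfloor$ tokens on each $v$. Perform the following round $4k$ times, measuring distances in the current graph.

1.Among the vertices having at least $n$ tokens within distance $\rho$, choose a maximal set of roots at pairwise distance more than $2\rho$. Build a shortest-path forest from them, up to depth $3\rho$. Each tree has at least $n$ tokens.
2. Divide the tokens of each tree, in preorder, into blocks of between $n$ and $2n$ tokens. Select the vertex of a cheapest token in each block.
3. Call a vertex a *hub* if at least $2k$ of its child subtrees contain a vertex selected in this round. Delete the hubs from the graph.

Each round costs at most $192k^2\,c\cdot y$. Let $S$ consist of all selected vertices. Suppose that a $\rho$-pending request for some $A\supseteq S$ has ball $K$ with $y(K)\ge1/2$. Then $K$ carries at least $48k^2n$ tokens.

No hub belongs to $K$. Otherwise it has $2k$ arc-disjoint paths to $S$ of length at most $3\rho$, each of excess more than $14\rho$, contrary to (3). So $G[K]$ survives every round. By Lemma 2.3, it always lies in the vertex set of the forest.

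Fix a round. At least $24k^2$ blocks have a token on $K$. In each, take the tree path from such a token to the selected vertex. It has length at most $6\rho$, and so its excess in $D$ is more than $11\rho$. As in Lemma 3.3, each tree edge lies on at most two of these paths.

If $v$ is not a hub, the arc $(\bar v,v)$ lies on at most $6k$ paths. Indeed, at most two end at $v$, since the tokens of $v$ are consecutive and $v\notin K$ if $v$ is selected. At most two continue to its parent, and at most $2(2k-1)$ continue to its children.

By (3) and averaging, some path has excess at most $6k\cdot18k\rho/(24k^2)=4.5\rho$ outside the arcs $(\bar v,v)$ of this round's hubs. Those arcs therefore have total excess more than $6\rho$. Different rounds have disjoint sets of hubs, so $\Phi(u)>24k\rho$, contradicting (3). □

### 4.2. The first phase

Fix $(x,z)$ satisfying (4), and let $H=\sum_{i\le k}1/i$. For a request $(j,i)$, let $I_{ji}$ consist of the first $\lceil(r_j-i+1)/2\rceil$ of the indices $i,\dots,r_j$. Put
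$$\sigma_{ji}=\frac{z_j(I_{ji})+Z_j/H}{|I_{ji}|}.$$
The *radius* $\rho_{ji}$ is the power of two in $[2\sigma_{ji},4\sigma_{ji})$. By (4), $z_{ji}\le\sigma_{ji}\le2Z_j$.

The index $r_j-q+1$ belongs to $I_{ji}$ only if $q\le r_j-i+1\le2q-1$. This leaves at most $q$ values of $i$, each with $|I_{ji}|\ge q/2$. Also $\sum_i1/|I_{ji}|\le2H$. Hence $\sum_i\sigma_{ji}\le4Z_j$, and
$$\rho_{ji}\ge2z_{ji},\qquad\sum_i\rho_{ji}\le16Z_j.\tag{7}$$
Let $R$ be the number of distinct radii. Since $\sigma_{ji}\ge Z_j/(kH)$ and $U/(kW)\le Z_j\le2U$,
$$R=O(\log(kW)).\tag{8}$$

Start with $A_0=\emptyset$ and perform $tn$ independent steps, for an integer $t$ chosen below. Each step adds at most one vertex, namely $v$ with probability $x_v/n$. Let $A_s$ be the set after $s$ steps, and let $A=A_{tn}$. Then $\mathbb E[c(A)]\le t\,c\cdot x$.

Let $\theta_j$ be the power of two in $[8Z_j,16Z_j)$. For every $A_s$ and every client $j$, test (6) with $\theta=\theta_j$, for $I=\{1,\dots,r_j\}$ and for each $I=I_{ji}$. The run is *clean* if no test finds a violation. Say that $(j,i)$ *fails* for a set $B$ if $m_i(j,B)>2\rho_{ji}$.

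**Lemma 4.2.** *For each request, the probability that the run is clean and the request fails for $A$ is at most $\eta=16e^5k^6e^{-t/4}$.*

**Proof.** Write $h_s=h_{j,\theta_j}(A_s)$. Let $\Gamma_s=h_s/2$ if $h_s>4Z_j$, and $\Gamma_s=Z_j/H$ otherwise. Define the progress of a step by
$$p_s=\min\{1,(h_s-h_{s+1})/\Gamma_s\}.$$
Initially $h_0\le16kZ_j$. While $h_s>4Z_j$ we have $h_{s+1}\le h_se^{-p_s/2}$, so these steps make total progress at most $2\ln(4k)+1$. The remaining steps make total progress at most $4H$. Thus $\exp(\sum_sp_s)\le16e^5k^6$ in every run.

Suppose the request fails for $A_s$ and the tests at $A_s$ succeed. If $h_s>4Z_j$, the inequality with $I=\{1,\dots,r_j\}$ has $\Gamma=\Gamma_s\ge2z_j(I)$. Otherwise consider $I=I_{ji}$. Each marginal length with index in $I$ is at least $4\sigma_{ji}$, and so is $\theta_j$. Therefore $\Gamma\ge2z_j(I)+2Z_j/H$.

In both cases $\Gamma\ge\Gamma_s$ and $z_j(I)/\Gamma\le1/2$. So (6) gives $\mathbb E[p_s\mid A_0,\dots,A_s]\ge1/(2n)$.

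Let $\mathcal E_s$ be the event that the request fails for $A_s$ and all tests up to $A_s$ succeed. These events decrease with $s$. Since $e^{-p}\le1-p/2$ on $[0,1]$, induction gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_{tn}}\exp\Big(-\sum_sp_s\Big)\Big]\le\Big(1-\frac1{4n}\Big)^{tn}\le e^{-t/4}.$$
The bound on the total progress completes the proof. □

### 4.3. A maximum principle

A vertex may lie in the balls of very many clients. The next lemma will show that their failures cannot be independent. It compares potentials for two unrelated sets of centers.

**Lemma 4.3.** *Let $u$ and $u'$ be the potentials of $(j,B,\theta)$ and $(j',B',\theta)$. For every node $a$,*
$$u(a)+u'(\bar a)\le\theta+\max\{u'(\bar j),\,u(\bar{j'})\}.$$

**Proof.** Put $p(a)=u(a)+u'(\bar a)$. The claim is that $p$ attains its maximum at $j$ or at $\bar{j'}$. Suppose the set $X$ of maximizers contains neither. Then $p>\theta$ on $X$, so $u>0$ on $X$ and $u'>0$ on $\bar X$. Lower $u$ on $X$, and $u'$ on $\bar X$, by a small $\varepsilon>0$. Both functions remain admissible. They were least minimizers, so $\Phi$ strictly increases for both.

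Now pair the excess under $u$ of each arc $e=(a,b)$ with the excess under $u'$ of its mirror $\bar e$. We have
$$\nabla_eu-\nabla_{\bar e}u'=p(a)-p(b).$$
The two differences change only if exactly one of $a,b$ lies in $X$. In that case the larger falls by $\varepsilon$ and the smaller rises by $\varepsilon$. For small $\varepsilon$, convexity shows that the sum of the two excesses does not increase. Summing over the arcs gives a contradiction. □

Let $Y$ be the union of the balls $K(j,A,\rho_{ji})$ over the requests that are $\rho_{ji}$-pending for the sample $A$.

**Lemma 4.4.** *For each $v\in V$, the probability that the run is clean and $v\in Y$ is at most $64k^3R\eta$.*

**Proof.** Fix an index $i$ and a radius $\rho$. Let $\mathcal T$ be the finite set of pairs $(j,B)$, with $B\subseteq V$ arbitrary, such that $(j,i)$ is a request of radius $\rho$, it is $\rho$-pending for $B$, and $v\in K(j,B,\rho)$. This set does not depend on the sample. Assume it is nonempty.

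Consider $(j,B),(j',B')\in\mathcal T$, with potentials $u,u'$ for $\theta=18\rho$. We claim that
$$\max\{u(j'),u(\bar{j'})\}>16\rho\quad\text{or}\quad\max\{u'(j),u'(\bar j)\}>16\rho.\tag{9}$$
This is clear if $v=j'$. Otherwise $u'(\bar v)\ge u'(v)$. Indeed, in the vertex version $(\bar v,v)$ is the only arc entering $v$, so lowering $u'(v)$ to a smaller value $u'(\bar v)$ would create no excess. Thus $u(v)+u'(\bar v)>34\rho$, and Lemma 4.3 gives (9).

Say that $(j,B)$ *exposes* $(j',B')$ if $u(j')>2\rho$. By Lemma 2.1, the request $(j',i)$ then fails for $B$.

Draw two pairs independently from an arbitrary distribution on $\mathcal T$. We claim that the first exposes the second with probability at least $1/(64k^2)$. If some client has probability at least $1/(8k)$, this follows from the event $j=j'$. Suppose no client does. By symmetry, the first alternative in (9) has probability at least $1/2$. If it holds without exposure, then we are in the vertex version, and the arc $(\bar{j'},j')$ has excess more than $14\rho$ under $u$. By (3), fewer than $2k$ clients have this property for a given $u$. So exposure has probability at least $1/2-2k/(8k)=1/4$, proving the claim.

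By the minimax theorem, there is a distribution $\mu$ on $\mathcal T$ such that *every* pair exposes a set of $\mu$-measure at least $1/(64k^2)$. Consequently, if $(j,A)\in\mathcal T$ for some $j$, then
$$\mu\{(j',B'):(j',i)\text{ fails for }A\}\ge\frac1{64k^2}.$$
By Lemma 4.2, the left side times the indicator of a clean run has expectation at most $\eta$. Markov's inequality bounds the probability of this event in a clean run by $64k^2\eta$. Finally, sum over the at most $kR$ choices of $(i,\rho)$. □

The distribution $\mu$ is used only in the analysis.

### 4.4. The second phase

**Theorem 4.5.** *Both versions have an $(O(\log k+\log\log W),\,576)$-approximation that always meets its guarantee and runs in expected polynomial time.*

**Proof.** We give an $(O(\log(kR)),288)$-rounding. The theorem then follows from (8) and Lemma 2.6.

1. Run the first phase. If it is not clean, return a violated inequality.
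2. Let $y$ equal $x$ on $Y$ and $0$ elsewhere. For each of the $R$ radii $\rho$, compute a $\rho$-net for $y$ by Lemma 3.3 or Lemma 4.1. Let $S$ be the union of $A$ and these nets.
3. If some request is $\rho_{ji}$-pending for $S$, return its inequality (5).
4. If $c(S)\le2(t+1)\,c\cdot x$, return $S$. Otherwise start again.

In Step 3, Lemma 2.3 shows that $K=K(j,S,\rho_{ji})$ lies in $Y$. Thus $x(K)=y(K)<1/2$, and by (7) the inequality is violated. If Step 4 is reached, (7) gives $d_{r_j}(j,S)\le18\sum_i\rho_{ji}\le288Z_j$.

Count the cost of the nets as zero when the run is not clean. By Lemma 4.4, its expectation is at most
$$768k^3R\cdot64k^3R\eta\;c\cdot x.$$
For a suitable $t=O(\log(kR))$ this is at most $c\cdot x$. By Markov's inequality, each attempt terminates with probability at least $1/2$. □

**Related problems.** Without path lengths, the problem is known as *source location*. For undirected graphs, ratios depending only on $k$ were obtained in that setting in [12, 17]. For edge-disjoint paths and zero lengths, Lemma 4.3 reduces to the familiar uncrossing of cuts by posimodularity. The minimax step adapts the classical argument for tournament games (cf. [11]). A doubly logarithmic ratio also arises in facility location with submodular opening costs [1, 9].

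## 5. Applications

**Corollary 5.1.** *The sum $c(S)+\operatorname{len}(S)$ can be approximated with ratio $O(\log k+\log\log W)$ in both versions, in expected polynomial time. In the edge version it can be approximated deterministically with ratio $O(k)$.*

**Proof.** Try the budgets $0,1,2,4,\dots$, until passing $W\sum_e\ell_e$. Skip those for which no set is obtained, and output the best set. For an optimal $S^*$, one budget lies between $\operatorname{len}(S^*)$ and $2\operatorname{len}(S^*)$. □

Our roundings protect each client separately, so they also handle individual budgets.

**Corollary 5.2.** *Suppose the constraint $\operatorname{len}(S)\le U$ is replaced by $d_{r_j}(j,S)\le b_j$ for each client, where $b_j>0$ and $\lceil\log_2b_j\rceil$ takes $L$ distinct values. In both versions one can find, in expected polynomial time, a set of cost $O(\log(kL))\,\mathrm{OPT}$ that exceeds each $b_j$ by at most a constant factor. In the edge version, cost $O(k)\,\mathrm{OPT}$ can be achieved deterministically, again with constant slack.*

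**Proof.** In (4), replace the constraints involving $U$ by $z_{j1}\ge b_j/k$ and $Z_j\le2b_j$. Lemma 2.5 holds with $z_{ji}=m_i(j,S^*)+b_j/k$, and (8) becomes $R=O(L\log k)$. Nothing else changes. □

**Related problems.** Individual flow-cost bounds were studied by Kortsarz and Nutov [17]. Their greedy algorithm meets the bounds exactly, with a ratio logarithmic in the total demand and the edge costs.

## 6. Lower bounds

The *frequency* of a set cover instance is the largest number of sets containing one element. The following construction uses a different length scale for each element of a set.

**Lemma 6.1.** *Consider a set cover instance with $m$ elements, frequency at most $f$, and sets of size at most $B$. Let $k>f$ and $\beta\ge1$ be integers. One can construct a center selection instance with unit weights, all requirements equal to $k$, and at most $m\big((\beta kB)^{fB}+4k\big)$ vertices, such that in either version an $(\alpha,\beta)$-approximate solution yields an $(\alpha+1)$-approximate cover.*

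**Proof.** Put $L=fB$ and $\Lambda=\beta kB$. Greedily color the elements with colors $1,\dots,L$ so that elements of a common set have different colors. Add dummy singleton sets until each element lies in exactly $k-1$ sets.

For each nonempty set $F$ build a *rail*, which is a path of edges of length zero. It starts at $o_F$, visits two vertices $a_{F,e},b_{F,e}$ for each $e\in F$ in increasing order of color, and ends at $t_F$. The vertex $o_F$ has cost $0$. The vertex $t_F$ has cost $1$ if $F$ is not a dummy. All other vertices, including the clients, have cost $\infty$.

Represent an element $e$ of color $s$ by $\Lambda^{L-s}$ clients. Join each of them to $a_{F,e}$ and $b_{F,e}$, for every $F\ni e$, by edges of length $\Lambda^s$. Set $U=mk\Lambda^L$.

Given a cover, choose its vertices $t_F$ and all the vertices $o_F$. A client of $e$ has $k-1$ paths through the vertices $a_{F,e}$ to the vertices $o_F$. It has one more through some $b_{F,e}$ to a chosen $t_F$. These paths share only the client, and their total length is $k\Lambda^s$. The budget is therefore met.

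Conversely, let $S$ have finite cost, and suppose it contains no $t_F$ with $F\ni e$. Let $X$ consist of the clients of $e$ and, for each $F\ni e$, the part of the rail from $a_{F,e}$ to $t_F$. Then $X\cap S=\emptyset$. Apart from $k-1$ rail edges, every edge leaving $X$ goes to a client of higher color. So each client of $e$ pays at least $\Lambda^{s+1}$, and together they pay at least $\Lambda^{L+1}$.

If $\operatorname{len}(S)\le\beta U$, there are at most $\beta mk/\Lambda=m/B$ such elements. This is at most the size of an optimal cover. Add one set for each of them. □

A reduction from 3SAT to set cover has *gap $g$* if it also outputs a number $\tau$, such that satisfiable formulas yield a cover of size $\tau$, while unsatisfiable ones yield no cover of size at most $g\tau$. The next lemma records the parameters of two known kinds of reduction [8, 18]. A proof is given in the appendix.

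**Lemma 6.2.** *There is a constant $a\ge1$ such that, for every integer $g\ge2$, there are reductions with gap $g$ whose frequency and set size are bounded by*

1. *$f=32g$ and $B=2^{g^a}$;*
2. *$f=g^a$ and $B=2^{ag}$.*

*On formulas with $\nu$ clauses, each takes time $\nu^{O(\log g)}B^{O(1)}$.*

We also use the reduction of Raz and Safra [21]. It runs in polynomial time and has gap $\Omega(\log\nu)$. The number of elements plus the sum of the set sizes is at most $\nu^b$, for a constant $b\ge1$.

**Theorem 6.3.** *There are constants $\varepsilon>0$ and $\kappa>1$ such that the following hold in both versions, even for unit weights and all requirements equal to $k$.*

1. *For fixed $k$ and $\beta$, there is no polynomial time $(\varepsilon k,\beta)$-approximation, unless* P = NP.
2. *Let $k=k(n)\le\sqrt n$ be computable in time polynomial in $n$. Suppose that for every large $n$, either $k\le(\log\log n)^{1/\kappa}$ or $k\ge(\log\log n)^\kappa$. Under ETH there is no polynomial time*
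$$\big(\varepsilon\min\{k,\ \log k+\log\log n\},\ \log n\big)\text{-approximation}.$$

*For randomized algorithms the same holds under the randomized forms of the two hypotheses.*

**Proof.** No ratio below $1$ is possible, as a single isolated client of cost $1$ shows. By choosing $\varepsilon$ small, we may thus assume that $k$ exceeds any given constant. Part 1 follows from Lemma 6.1 and Lemma 6.2(1), with $g=\lfloor(k-1)/32\rfloor$.

For part 2 take $\kappa=2a$. Given a formula with $\nu$ clauses, let $n=2^{\lceil\sqrt\nu\rceil}$, $k=k(n)$, and $\lambda=\log\log n=\Theta(\log\nu)$. We construct an instance with at most $n$ vertices and pad it with isolated vertices. The assumed algorithm will decide the formula in time $2^{O(\sqrt\nu)}$, contradicting ETH.

*Case $k<\nu^b$.* If $k\le\lambda^{1/\kappa}$, use Lemma 6.2(1) with $g=\lfloor(k-1)/32\rfloor$. Otherwise use Lemma 6.2(2) with $g=\lfloor\lambda/(4a)\rfloor$. Since $\log k=O(\lambda)$, in both cases $g=\Omega(\min\{k,\log k+\lambda\})$.

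Also $f<k$, $f\le\lambda^{O(1)}$ and $B\le2^{\lambda/4}$. For large $n$ it follows that $fB\le(\log n)^{1/3}$. Lemma 6.1, with $\beta=\log n$, therefore produces $n^{o(1)}$ vertices. For small $\varepsilon$ the resulting cover distinguishes the two sides of the gap.

*Case $k\ge\nu^b$.* Repeat clauses until there are $\lfloor k^{1/b}\rfloor$ of them, and apply the reduction of [21]. This gives $m$ elements, with $m+\sum_F|F|\le k$, and gap $\Omega(\log k)=\Omega(\log k+\lambda)$. We encode this instance exactly, with $O(k)$ vertices and all lengths zero. Start from its incidence graph, where sets have cost $1$ and elements have cost $\infty$.

In the edge version, add one client $j$ of cost $\infty$ and a vertex $o$ of cost $0$. Join $j$ to each element once, and to each set $F$ by $|F|$ parallel edges. Join each element $e$ to $o$ by $f_e$ edges, where $f_e$ is the number of sets containing $e$. Add edges $jo$ until $j$ has degree $k$.

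Given a cover, assign to each $e$ a chosen set $F(e)\ni e$. Use the paths $jF(e)$ and $jeo$, the paths $jFeo$ for the other sets $F\ni e$, and the edges $jo$. These are $k$ edge-disjoint paths. If instead $e$ is uncovered, the set $\{j,e\}\cup\{F:F\ni e\}$ contains no center, and the number of edges leaving it is
$$\Big(k-1-\sum_{F\ni e}|F|\Big)+f_e+\sum_{F\ni e}(|F|-1)=k-1.$$

In the vertex version, make the elements clients and join them in a clique. Give each a pendant vertex of cost $0$, and add $k-m-1$ vertices of cost $0$ adjacent to all elements. A client has $k-1$ disjoint paths to the vertices of cost $0$, and one more if it is covered. If it is uncovered, it is separated from all centers by $k-1$ vertices: the other elements, its own pendant vertex, and the added vertices. □

For $(\log\log n)^{1/\kappa}<k<(\log\log n)^\kappa$, the first case of the proof, with Lemma 6.2(1) and $g=\lfloor\lambda^{1/\kappa}/32\rfloor$, still gives a lower bound of $(\log\log n)^{\Omega(1)}$.

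**Corollary 6.4.** *The lower bounds of Theorem 6.3 hold, with a smaller $\varepsilon$, for minimizing $c(S)+\operatorname{len}(S)$.*

**Proof.** This is immediate for the instances with zero lengths. For those of Lemma 6.1, try all possible values $C$ of OPT. Multiply the center costs by $U$ and the lengths by $C$. For the correct $C$ the optimal sum is at most $2CU$. An $\alpha$-approximate sum then gives a $(2\alpha,2\alpha)$-approximate solution of the original instance. □

**Related problems.** Set cover hardness for undirected source location with large requirements is known [22]; see also [7] for a single client. The last two constructions in the proof are versions of that fact, and account for the term $\log k$. The terms $k$ and $\log\log n$ come from the path lengths.

## Appendix A

We prove Lemma 6.2. A *label cover* instance consists of a regular bipartite graph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=pq$, with $p$ on the left. A labeling satisfies $e$ if $\pi_e$ maps the label of $p$ to that of $q$.

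The PCP theorem and parallel repetition give the following [2, 10, 20]. For every $g\ge2$, a formula with $\nu$ clauses can be reduced in time $\nu^{O(\log g)}$ to a label cover instance with degree and alphabet size $g^{O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a $1/(512g^2)$ fraction.

### A.1. Proof of Lemma 6.2(1)

The construction follows the long code reductions for hypergraph vertex cover [8]. Let $s=8g$. There is a set $(p,\xi)$ for each vertex $p$ and each string $\xi\in\mathbb Z_s^\Sigma$. A tuple of strings *misses* a label if none of them is $0$ at that label.

An element consists of an edge $e=pq$, a $2s$-tuple of strings at $p$, and a $2s$-tuple at $q$, such that $\pi_e$ maps no label missed at $p$ to a label missed at $q$. It belongs to the at most $4s$ sets named in its tuples. The bounds on frequency and set size follow.

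Given a satisfying labeling, choose the sets $(p,\xi)$ for which $\xi$ is $0$ at the label of $p$. They form a cover and are a $1/s$ fraction of all sets. Let $\tau$ be their number.

Now consider a cover of size at most $g\tau$, which is an eighth of all sets. Call a vertex *good* if its unchosen strings form a family $\mathcal F$ of density at least $1/2$. At least half of the edges have two good ends. For a good vertex, define
$$\delta(\xi)=\min_{\xi',\xi''\in\mathcal F}\big|\{\sigma\in\Sigma:\xi_\sigma\notin\{\xi'_\sigma,\xi''_\sigma\}\}\big|.$$
Talagrand's two-point inequality [24, Theorem 3.1.1] states that $\mathbb E\,2^{\delta(\xi)}\le\Pr(\mathcal F)^{-2}$ under any product measure. Hence $\mathbb E\,\delta(\xi)\le2$ for uniform $\xi$. Some $\xi$ therefore has $\sum_{i\in\mathbb Z_s}\delta(\xi+i\mathbf 1)\le2s$.

Each label is $0$ in one of these $s$ shifts. So their minimizing pairs form a $2s$-tuple of unchosen strings that misses at most $2s$ labels.

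On an edge with two good ends, the two tuples cannot form an element, since it would be uncovered. Thus some pair of missed labels satisfies the edge. Giving each good vertex a random missed label, when it has one, satisfies an expected fraction of at least $1/(8s^2)=1/(512g^2)$. The formula is therefore satisfiable. □

### A.2. Proof of Lemma 6.2(2)

This is the reduction of [18]. By [19], one can construct in time $2^{O(g)}$ a family $\mathcal U$ of $2^{O(g)}$ subsets of $\Sigma$ with the following property. For disjoint $P,Q\subseteq\Sigma$ with $|P|+|Q|\le4g$, some member of $\mathcal U$ contains $Q$ and avoids $P$.

The elements are the pairs $(e,T)$ with $e=pq$ and $T\in\mathcal U$. There is a set for each vertex and label. The set $(p,\sigma)$ contains $(e,T)$ if $\pi_e(\sigma)\in T$, and the set $(q,\sigma)$ contains it if $\sigma\notin T$. The frequency is at most $2|\Sigma|$, and the sets have size $2^{O(g)}$. A satisfying labeling gives a cover whose size $\tau$ is the number of vertices.

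Consider a cover of size at most $g\tau$, and let $L_p$ be the labels it chooses at $p$. At least half of the edges have $|L_p|+|L_q|\le4g$. For these edges $\pi_e(L_p)$ meets $L_q$, since otherwise some $(e,T)$ is uncovered. Random labels from the lists satisfy an expected fraction of at least $1/(8g^2)$, so the formula is satisfiable. □
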